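# The Price of a Fixed Prior: PAC-Bayes versus Observed Entropy Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a regularized function expansion can be measured by the covering numbers observed on the sample, or by the mass that a prior assigns to the neighbourhood of a solution. We characterize, for every regularizing norm, how much the best fixed prior loses against the observed covering numbers. The loss is governed by embeddings of the dual norm into Banach lattices. It is polylogarithmic for weight decay, sparsity regularization and regularization networks. Among symmetric norms, only convex hulls of $\ell_1$ and $\ell_2$ balls, and norms close to them, have this property. Up to logarithmic factors, the loss is $n^{(r-1)(2-r)/r}$ for $\ell_r^n$ with $1<r<2$, and $\sqrt d$ for the trace norm on $d\times d$ matrices.

## 1 INTRODUCTION

Smola, Shawe-Taylor, Schölkopf and Williamson [17] bounded the entropy numbers of regularized expansions by the eigenvalues of the design matrix. They closed by proposing to combine such bounds with a PAC-Bayesian analysis. The difficulty is that a cover is chosen after the design has been seen, whereas a prior is chosen before.

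Gaussian and spherical priors recover the Euclidean margin bound [6, 9]. Gaussian small ball probabilities are also closely tied to the entropy of Hilbert balls [8, 14]. Sparsity priors attain worst case rates over $\ell_1$ balls [15]. Priors built from covers work for general classes [4], but depend on the design. On the negative side, Livni and Moran [11] showed that PAC-Bayesian bounds cannot explain the learning of thresholds without a margin. None of these results tells us for which regularizers one prior competes with the observed entropy numbers of *every* design.

We answer this question for all norms, up to logarithmic factors and a quasi-polynomial change of sample size. The main step shows that a prior which succeeds on designs with covering number two can be converted into one which succeeds on all designs. For symmetric norms and for the trace norm we compute the loss at every sample size above three times the dimension.

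## 2 PRIORS AND COVERING NUMBERS

Consider expansions $f=\sum_{j=1}^n\alpha_jf_j$ whose coefficients lie in the unit ball $B$ of a norm $\|\cdot\|$ on $\mathbb R^n$. Write $\|\cdot\|_*$ for the dual norm and $B_*$ for its unit ball. A sample $x_1,\dots,x_m$ gives the design matrix $F_{ij}=f_j(x_i)$. Throughout, $m,n\ge2$, and $c,C$ denote positive absolute constants which may change from line to line.

Let $\mathcal N(F,\epsilon)$ be the least number of closed $\ell_\infty^m$ balls of radius $\epsilon$ that cover $FB$. It is the functional inverse of the entropy numbers studied in [17]. For a probability measure $\pi$ on $\mathbb R^n$, define

$$H(F,\epsilon):=\ln\mathcal N(F,\epsilon),\qquad K_\pi(F,\epsilon):=\sup_{\alpha\in B}\,-\ln\pi\{\beta:\|F(\beta-\alpha)\|_\infty\le\epsilon\}.$$

The first quantity enters uniform convergence bounds, and the second enters PAC-Bayesian bounds (Section 7).

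Every prior satisfies $K_\pi(F,\epsilon)\ge H(F,2\epsilon)$. Indeed, a maximal subset of $FB$ with distances exceeding $2\epsilon$ is a $2\epsilon$-cover, and its $\epsilon$-balls are disjoint. We study the reverse inequality. The *price* of the regularizer is

$$\rho_m:=\inf_\pi\ \sup_{F\in\mathbb R^{m\times n},\ \epsilon>0}\ \frac{K_\pi(F,\epsilon)}{1+H(F,\epsilon)}.\tag{1}$$

Adding zero rows shows that $\rho_m$ is nondecreasing in $m$.

We fix an Auerbach basis, that is, biorthogonal vectors $a_1,\dots,a_n\in B$ and $a_1^*,\dots,a_n^*\in B_*$. Then

$$\|\beta\|\le|\beta|:=\sum_i|\langle a_i^*,\beta\rangle|.\tag{2}$$

## 3 THE BASIC OBSTRUCTION

Rows of small dual norm cost nothing in a covering argument, since all of $B$ is nearly zero on them. A prior may place its mass far outside $B$, and then such rows do constrain it.

**Proposition 1 (The two-ball test)** *Suppose the supremum in (1) is at most $R/2$ for the prior $\pi$. Then for all $u$ with $\|u\|_*=1$ and all $g_1,\dots,g_{m-1}\in B_*$,*

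$$\pi\{\beta:\langle u,\beta\rangle\ge\tfrac12,\ \max_i|\langle g_i,\beta\rangle|\le2\}\ge e^{-R}.\tag{3}$$

**Proof** The design with rows $2u,g_1,\dots,g_{m-1}$ has $\mathcal N(F,1)\le2$, so $K_\pi(F,1)\le R$. Take $\alpha\in B$ with $\langle u,\alpha\rangle=1$. ∎

This will turn out to be the only obstruction. Its geometric meaning involves two standard notions from the theory of Banach lattices, $p$-convexity and lower $q$-estimates.

For $2\le p\le q<\infty$, a *$(p,q)$-lattice* is a space $Y=(\mathbb R^N,\|\cdot\|_Y)$, with $N$ arbitrary, whose norm is a nondecreasing function of the absolute values of the coordinates and satisfies

$$\big\|(|y|^p+|z|^p)^{1/p}\big\|_Y^p\le\|y\|_Y^p+\|z\|_Y^p,\tag{4}$$

$$\sum_i\|y_i\|_Y^q\le2^q\Big\|\sum_iy_i\Big\|_Y^q\quad\text{for disjointly supported }y_i.\tag{5}$$

Operations on elements of $Y$ are coordinatewise. Define

$$\lambda_p:=\inf D^2q,$$

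where the infimum runs over all $q\ge p$, all $(p,q)$-lattices $Y$, and all linear maps $J:\mathbb R^n\to Y$ with $\|g\|_*\le\|Jg\|_Y\le D\|g\|_*$.

Since $\|y_i\|_Y\le\|\sum_jy_j\|_Y$, condition (5) holds with $q=\max(p,\log_2M)$ whenever disjointly supported vectors satisfy

$$\sum_i\|y_i\|_Y^p\le M\Big\|\sum_iy_i\Big\|_Y^p.\tag{6}$$

**Example 1 (Sparsity Regularization)** *For the $\ell_1$ norm take $Y=\ell_\infty^n$. This gives $\lambda_p\le\max(p,\log_2n)$.*

**Example 2 (Weight Decay and Regularization Networks)** *A Euclidean norm of $g$ is proportional to the $L_p$ norm of $\langle g,G\rangle$ for a Gaussian vector $G$. Discretizing gives an embedding into some $\ell_p^N$ with $D\le2$. Hence $\lambda_p\le4p$.*

**Example 3 (Convex Hulls of Ellipsoids)** *Let $B$ be the convex hull of $M$ centred, possibly degenerate ellipsoids, as for the group lasso. Taking $Y=\ell_\infty^M(\ell_p^N)$ gives $\lambda_p\le4\max(p,\log_2M)$.*

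**Example 4 (Arbitrary Norms)** *A $\frac12$-net of the unit sphere embeds the dual norm into $\ell_\infty^N$ with $N\le5^n$ and $D=2$. Hence always $\lambda_p\le4\max(p,3n)$.*

## 4 DETERMINANTS AND SPARSE EXPANSIONS

We collect five tools. The first is the partial colouring lemma, with its tolerance sent to zero by compactness.

**Proposition 2 (Lovett and Meka [12])** *Let $v_i\in\mathbb R^t$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le t/16$. Then some $z\in[-1,1]^t$ has at least $t/2$ entries equal to $\pm1$ and satisfies $|\langle v_i,z\rangle|\le c_i\|v_i\|_2$ for all $i$.*

The next statement combines two familiar ideas: determinants control discrepancy [13], and colourings sparsify convex combinations (see [1]). We need a version that uses minors of one order only.

**Proposition 3** *Let all $k\times k$ minors of $A\in\mathbb R^{m\times S}$ have absolute value at most $(k\eta)^k$. If $\|w\|_1\le1$ and $s\ge64k$, there is a $w'$ with at most $s$ nonzero entries such that*

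$$\|w'\|_1\le1,\qquad\|A(w-w')\|_\infty\le C\eta\sqrt{k\ln m/s}.$$

**Proof** Changing signs of columns, assume $w\ge0$. Suppose its support has size $s'>s$, and put $t=\lceil s'/2\rceil$. The $t$ smallest positive weights are at most $1/t$. Let $A'$ consist of the corresponding columns, multiplied by their weights.

Select up to $k-1$ rows of $A'$ greedily, each farthest from the span of its predecessors. Let $W$ be their span and $\delta$ the largest distance of a row from $W$. If $\delta>0$, one more greedy step gives $k$ rows with Gram determinant at least $\delta^{2k}$. By Cauchy–Binet,

$$\delta^{2k}\le\binom tk(k\eta/t)^{2k},\qquad\text{so}\qquad\delta\le\eta\sqrt{ek/t}.$$

Apply Proposition 2 with $c_i=0$ for a basis of $W$ and for the vector of the $t$ weights. Use $c_i=4\sqrt{\ln m}$ for the components of the rows orthogonal to $W$. The hypothesis holds because $k+1\le t/16$.

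Replacing $z$ by $-z$ if necessary, at least $t/4$ of its entries equal $-1$. Multiply the $t$ weights by $1+z_j$. This preserves nonnegativity and total weight, and leaves a support of size at most $7s'/8$. Each entry of $Aw$ changes by at most $4\delta\sqrt{\ln m}$.

Repeat until the support has size at most $s$. The errors are bounded by a geometric series. ∎

The third tool uses Lewis's choice of position [10].

**Proposition 4** *Let $p\ge2$, and let $Z_1,\dots,Z_k$ be independent copies of a random vector $Z\in\mathbb R^k$. Suppose a compact convex set $\Gamma$ satisfies $(\mathbf E|\langle v,Z\rangle|^p)^{1/p}\le\max_{y\in\Gamma}\langle v,y\rangle$ for all $v$. Then*

$$(\mathbf E|\det(Z_1,\dots,Z_k)|^p)^{1/p}\le(k/2)^k\operatorname{vol}\Gamma.$$

**Proof** We may assume that $Z$ is not confined to a proper subspace. Then $\mathbf E\|UZ\|_2^p$ attains its minimum over matrices with $\det U=1$. Both sides of the claim transform in the same way under invertible linear maps. So assume that the minimum is attained at the identity and equals $1$.

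The first order condition reads $\mathbf E\|Z\|_2^{p-2}ZZ^\top=\mathrm{id}/k$. Hölder's inequality gives

$$\|v\|_2^2/k=\mathbf E\|Z\|_2^{p-2}\langle v,Z\rangle^2\le(\mathbf E|\langle v,Z\rangle|^p)^{2/p}.$$

Thus $\Gamma$ contains the Euclidean ball of radius $k^{-1/2}$, and hence $[-1/k,1/k]^k$. The right side of the claim is therefore at least $1$. The left side is at most $1$ by Hadamard's inequality. ∎

**Proposition 5** *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $s$, and let $T\ge2$. If $\tilde\alpha\in V$, $\|\tilde\alpha\|\le T-1$, and $\beta$ is uniform on $TB\cap V$, then*

$$\Pr\{\|F(\beta-\tilde\alpha)\|_\infty\le\epsilon/2\}\ge(4T)^{-s}e^{-H(F,\epsilon)}.$$

*In particular, $\rho_m\le3n$.*

**Proof** Some ball of an optimal cover has a preimage $E$ in $B\cap V$ of relative volume at least $e^{-H(F,\epsilon)}$. For $a\in E$, the set $\tilde\alpha+(E-a)/4$ lies in $TB\cap V$ and in the stated event. For the last claim take $V=\mathbb R^n$ and $T=2$. ∎

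**Proposition 6** *Let $\mathcal P$ be a nonempty family of probability vectors on a finite set. Suppose there are no $L$ members $P_l$ and disjoint sets $E_l$ with $P_l(E_l)\ge1/4$ for all $l$. Then some finite mixture $\bar P$ of members satisfies*

$$P\{j:P(j)\le4L^2\bar P(j)\}\ge1/2\quad\text{for all }P\in\mathcal P.$$

**Proof** As long as possible, choose $P_l\in\mathcal P$ giving mass more than $1/2$ to

$$E_l':=\Big\{j:P_l(j)>4L\sum_{i<l}P_i(j)\Big\}.$$

For $i<l$ we have $P_i(E_l')\le1/(4L)$. After $L$ steps, the sets $E_i=E_i'\setminus\bigcup_{l>i}E_l'$ would contradict the hypothesis. So the process stops earlier, and we let $\bar P$ be the average of the chosen members. ∎

## 5 THE MAIN RESULT

**Theorem 1** *The following hold for every norm on $\mathbb R^n$ and every $p\ge2$.*

1. *If $p\ge\ln(mn)$, then $\rho_m\le C\lambda_p\ln m\ln n$.*
2. *If $m\ge n^{p+2}$, then $\lambda_p\le C(\rho_m+p)$.*

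Thus a family of norms has price polynomial in $\ln(mn)$ for all $m$ if and only if $\lambda_p$ is polynomial in $p$ and $\ln n$ for all $p$. The same equivalence holds when both bounds are multiplied by any factor $\kappa\ge1$ depending on the norm.

The proof passes through an intermediate object. A *$(p,D,R)$-sampler* is a probability measure $\nu$ on lines through the origin with the following property. For every $u$ with $\|u\|_*=1$ there is a nonzero random vector $\xi$ such that

- (a) $\mathbf E\langle u,\xi\rangle\ge1$;
- (b) $\mathbf E|\langle g,\xi\rangle|^p\le D^p$ for all $g\in B_*$;
- (c) the law of the line $\mathbb R\xi$ is at most $e^R\nu$.

The vector $\xi$ may lie far outside $B$. The next proof shows that, on any one design, a polynomial number of such vectors nevertheless generate only small minors.

**Proposition 7** *If a $(p,D,R)$-sampler exists with $p\ge\max(2,\ln(mn))$, then*

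$$\rho_m\le CD^2(R+\ln n)\ln m.$$

**Proof** Conditions (a) and (b) give $D\ge1$. By Proposition 5 we may assume $D^2\le n$. Put $M=2^{12}n^5$, $S=(n+1)M$ and $T=33n^2S$.

*The prior.* Draw an integer $s\ge1$ with probability $2^{-s}$. Draw $s$ independent lines from $\nu$, and let $V$ be their span. Finally draw $\beta$ uniformly from $TB\cap V$. Call the resulting law $\pi$.

Now fix $F$, $\epsilon$ and $\alpha\in B$. Write $H=H(F,\epsilon)$ and $k=1+\lfloor H\rfloor$.

*Step 1: a random expansion of $\alpha$.* Laws satisfying (b) and (c) are closed under mixtures and reflection. Their means form a convex set whose closure contains $B$ by (a). This set therefore contains $\frac12B$. Doubling the vectors, every point of $B$ is the mean of a law satisfying (c), and (b) with $2D$ in place of $D$.

Choose such laws $Q_0,\dots,Q_n$ with means $a_0:=\alpha,a_1,\dots,a_n$. Draw $M$ vectors from each, all independently. Call them $\xi_1,\dots,\xi_S$, and let $\bar a_l$ be the average of those drawn from $Q_l$. In the notation of (2),

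$$\mathbf E|\bar a_l-a_l|\le2nD/\sqrt M,\qquad\mathbf E\|\xi_j\|\le2nD.$$

By Markov's inequality, each of the events

$$\max_l|\bar a_l-a_l|\le\tfrac12,\qquad\max_j\|\xi_j\|\le16n^2S\tag{7}$$

has probability at least $7/8$.

On the first event, the linear map sending $a_l$ to $\bar a_l$ for $l\ge1$ is within $1/2$ of the identity in the operator norm of $|\cdot|$. Its inverse has norm at most $2$. Hence $\alpha-\bar a_0=\sum_{l\ge1}t_l\bar a_l$ with $\sum|t_l|\le1$, and so

$$\alpha=\sum_jw_j\xi_j,\qquad\|w\|_1\le2.\tag{8}$$

*Step 2: the minors are small.* Let $A$ have columns $F\xi_j$. Fix a submatrix $F_I$ consisting of $k$ rows of $F$. The set $\Gamma=2DF_IB$ has volume at most $(4D\epsilon)^ke^H\le(4eD\epsilon)^k$.

Apply Proposition 4 to $Z=F_I\xi$, with $\xi$ drawn from the average $Q$ of the laws $Q_l$. Since $Q_l\le(n+1)Q$, every $k\times k$ minor $\Delta$ of $A$ satisfies

$$\mathbf E|\Delta|^p\le(n+1)^k(2ekD\epsilon)^{kp}.$$

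There are at most $(mS)^k$ such minors, and $(8(n+1)mS)^{1/p}\le C$. Therefore, with probability at least $7/8$, all of them satisfy

$$|\Delta|\le(CkD\epsilon)^k.\tag{9}$$

*Step 3: few lines suffice.* Let $s=\min(S,\lceil C_1D^2k\ln m\rceil)$, where $C_1$ is a sufficiently large absolute constant. Call an $s$-tuple of lines *good* if its span contains a vector $\tilde\alpha$ with

$$\|\tilde\alpha\|\le T-1,\qquad\|F(\tilde\alpha-\alpha)\|_\infty\le\epsilon/2.$$

If (7) and (9) hold, some $s$ of the lines $\mathbb R\xi_j$ form a good tuple. For $s=S$ this follows from (8). Otherwise apply Proposition 3 to $w/2$ with $\eta=CD\epsilon$, and take $\tilde\alpha=2\sum_jw_j'\xi_j$.

These events hold together with probability at least $5/8$. A union bound and (c) give

$$\tfrac58\le\binom Ss e^{Rs}\,\nu^{\otimes s}(\text{good}).$$

Together with Proposition 5, this yields

$$\pi\{\beta:\|F(\beta-\alpha)\|_\infty\le\epsilon\}\ge\tfrac58\,(8STe^R)^{-s}e^{-H}.$$

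Since $\ln(8ST)\le C\ln n$ and $k\le1+H$, the claim follows. ∎

**Proof of Theorem 1, part 1** Let $J$ be an embedding into a $(p,q)$-lattice $Y$ with constant $D$. By Proposition 5 we may assume $D^2\le n$. We construct a $(p,2D,Cq\ln n)$-sampler, whatever the dimension of $Y$. Proposition 7 then finishes the proof.

Write $(Jg)_j=\langle g,b_j\rangle$. By (4), $y\mapsto\||y|^{1/p}\|_Y^p$ is a norm depending only on absolute values. Given $u$ with $\|u\|_*=1$, a norming functional at $|Ju|^p$ supplies weights $\omega_j\ge0$ such that

$$\sum_j\omega_j|y_j|^p\le\|y\|_Y^p\quad\text{for all }y,\quad\text{with equality at }y=Ju.$$

Put $P_u(j)=\omega_j|(Ju)_j|^p/\|Ju\|_Y^p$. Draw $j$ from $P_u$ and set $\xi=b_j/(Ju)_j$. Then $\langle u,\xi\rangle=1$, and for $g\in B_*$,

$$\mathbf E|\langle g,\xi\rangle|^p\le\|Jg\|_Y^p/\|Ju\|_Y^p\le D^p.$$

It remains to dominate the laws $P_u$ by a single measure. Suppose $P_{u_l}(E_l)\ge1/4$ for disjoint sets $E_1,\dots,E_{L'}$. Then $\|1_{E_l}Ju_l\|_Y\ge4^{-1/p}\ge1/2$. The coefficients of $u_l$ in the basis $(a_i^*)$ have absolute value at most $1$. So for each $l$ there is an $i$ with $\|1_{E_l}Ja_i^*\|_Y\ge1/(2n)$. By (5),

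$$L'(2n)^{-q}\le\sum_i\sum_l\|1_{E_l}Ja_i^*\|_Y^q\le n(2D)^q.$$

Hence Proposition 6 applies with $L=\lfloor n(4nD)^q\rfloor+1$.

Condition $P_u$ on the set where $P_u\le4L^2\bar P$. This preserves (a), at most doubles the moments in (b), and gives a law bounded by $8L^2\bar P$. Let $\nu$ be the law of $\mathbb Rb_j$ under $\bar P$. Since $\ln(8L^2)\le Cq\ln n$, this is the required sampler. ∎

**Proof of Theorem 1, part 2** Let $R>2\rho_m$, so that some prior $\pi$ satisfies (3). We show that $\lambda_p\le C(R+p)$. By Example 4 we may assume $R<n$.

*Step 1: moment bounds.* Let $\mathcal Z\subset2nB$ be a finite $\frac14$-net of $2nB$. Restrict $\pi$ to $2nB$ and round to $\mathcal Z$, obtaining a measure $\pi'$ of mass at most $1$. For $\|u\|_*=1$ put $\mathcal Z_u=\{z\in\mathcal Z:\langle u,z\rangle\ge1/4\}$.

Let $\mu$ be a finitely supported probability measure on $B_*$. In (3), use the $n$ vectors $a_i^*$ together with $m-n-1\ge(n+1)n^p$ independent draws from $\mu$. By (2), the former force $\beta\in2nB$. Averaging over the latter gives

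$$\sum_{z\in\mathcal Z_u}\pi'(z)\big(1-\mu\{g:|\langle g,z\rangle|>3\}\big)^{m-n-1}\ge e^{-R}.$$

Points with $\mu\{g:|\langle g,z\rangle|>3\}>n^{-p}$ contribute at most $e^{-n-1}\le e^{-R}/2$. The other points of $\mathcal Z_u$ thus have $\pi'$-mass at least $e^{-R}/2$. Each of them satisfies

$$\int|\langle g,z\rangle|^p\,d\mu(g)\le3^p+(2n)^pn^{-p}\le4^p.$$

Conditioning $\pi'$ on these points gives a probability measure $Q\le2e^R\pi'$ on $\mathcal Z_u$ with $\iint|\langle g,z\rangle|^p\,dQ\,d\mu\le4^p$. The probability measures on $\mathcal Z_u$ bounded by $2e^R\pi'$ form a compact convex set. By the minimax theorem, one of them, $Q_u$, satisfies

$$\sup_{g\in B_*}\int|\langle g,z\rangle|^p\,dQ_u(z)\le4^p.\tag{10}$$

*Step 2: the lattice.* If $Q_u(E)\ge1/4$, then $\pi'(E)\ge e^{-R}/8$. So Proposition 6 applies to the family $(Q_u)$ with $L=\lfloor8e^R\rfloor+1$. The resulting mixture $\bar P$ also satisfies (10), and each measure $W_u:=\min(Q_u,4L^2\bar P)$ has mass at least $1/2$.

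For functions $y$ on the support of $\bar P$, define

$$\|y\|_Y^p:=\max\Big\{\int|y|^p\,d\bar P,\ \sup_u\int|y|^p\,dW_u\Big\}.$$

This is a supremum of linear functions of $|y|^p$, so (4) holds. It lies between $\int|y|^p\,d\bar P$ and $4L^2\int|y|^p\,d\bar P$, so (6) holds with $M=4L^2$. Thus $Y$ is a $(p,q)$-lattice with $q\le C(R+p)$.

Finally put $(Jg)(z)=8\langle g,z\rangle$. By (10), $\|Jg\|_Y\le32\|g\|_*$. Since $W_u$ is supported on $\mathcal Z_u$, we also have $\|Ju\|_Y\ge2\cdot2^{-1/p}\ge1$ whenever $\|u\|_*=1$. ∎

## 6 EXPLICIT RATES

Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $e_j$ be the coordinate vectors. The price is unchanged by rescaling the norm, so assume $\|e_1\|=1$ and put

$$\phi(t):=\|e_1+\dots+e_t\|_*,\qquad\sigma:=\min_{1\le t\le n}\phi(t)/\sqrt t.$$

Averaging over permutations gives the standard identity $\|e_1+\dots+e_t\|=t/\phi(t)$.

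**Theorem 2** *Let $m\ge3n+1$. Then $c\kappa\le\rho_m\le C\kappa\ln^6(mn)$ in each of the following cases.*

1. *The norm is symmetric and*
$$\kappa=\max_{1\le t\le n}\min\Big\{\phi(t),\ \frac{\phi(t)^2}{t\sigma^2}\Big\}.$$
2. *The norm is the trace norm on $d\times d$ matrices, $n=d^2$, and $\kappa=\sqrt d$.*

The exponent in the second case is familiar from the classical simulation of one-way quantum communication [3, 5], and our sampler for it is modelled on those protocols. Feldman and Xiao [2] relate one-way communication to random hypothesis classes fixed before the data are seen.

**Proof** *Lower bounds.* We exhibit at most $3n$ vectors $g_i\in B_*$ and a random $u$ with $\|u\|_*=1$ such that

$$\max_i|\langle g_i,\beta\rangle|\le2\quad\Longrightarrow\quad\Pr\nolimits_u\{\langle u,\beta\rangle\ge1/15\}\le e^{-c\kappa}.\tag{11}$$

Averaging (3) over $u$ then gives $\rho_m\ge c\kappa$. We use the orthonormal cosine basis of $\mathbb R^s$, whose entries are at most $\sqrt{2/s}$ in absolute value.

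In case 1, let $s$ attain the minimum defining $\sigma$. Cover the coordinates by $\lceil n/s\rceil$ blocks of size $s$. Take the cosine basis of each block, divided by $\sqrt2\sigma$, together with $e_1,\dots,e_n$. These vectors lie in $B_*$. The premise of (11) gives

$$\|\beta\|_\infty\le2,\qquad\|\beta\|_2^2\le16n\sigma^2.$$

Let $t$ attain the maximum defining $\kappa$. From each of $t$ disjoint blocks of size $\lfloor n/t\rfloor$, independently choose a uniform coordinate vector with a random sign. Let $u$ be their sum divided by $\phi(t)$. Then $\phi(t)\langle u,\beta\rangle$ is a sum of independent centred variables bounded by $2$, with total variance at most $32t\sigma^2$. Bernstein's inequality gives (11).

In case 2, place the cosine basis of $\mathbb R^d$, multiplied by $\sqrt{d/2}$, on each of the $d$ cyclic diagonals. These $d^2$ matrices have operator norm at most $1$. The premise of (11) gives $\|\beta\|_2^2\le8d$ in the Frobenius norm.

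Let $u=v\tilde v^\top/d$ for independent uniform sign vectors $v,\tilde v$. By hypercontractivity, the $L_r$ norm of $\langle u,\beta\rangle$ is at most $r\sqrt{8/d}$ for $r\ge2$. Markov's inequality with $r=\sqrt d/120$ gives (11). If this $r$ is below $2$, it suffices that the probability is at most $1/2$ by symmetry.

*Upper bounds.* We construct samplers with $p=\ln(mn)$ and apply Proposition 7. For a vector $v$, let $G_v=v+G$, where $G$ is a standard Gaussian vector conditioned on $|\langle G,v\rangle|\le\|v\|_2$. Then $\mathbf EG_v=v$. Relative to the standard Gaussian law, $G_v-v$ has density at most $2$, and $G_v$ has density at most $4e^{\|v\|_2^2}$.

In case 1, let $\|u\|_*=1$ and $\ell=1+\log_2n$. Write $u_{(t)}$ for the $t$th largest absolute coordinate. Splitting into dyadic blocks gives $1\le\sum_{t=1,2,4,\dots}u_{(t)}\phi(t)$. So $u_{(t)}\phi(t)\ge1/\ell$ for some $t$. Let $I$ index the $t$ largest absolute coordinates, and put

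$$a=\frac{\phi(t)}t\sum_{j\in I}\operatorname{sgn}(u_j)e_j.$$

Then $\|a\|=1$ and $\langle u,a\rangle\ge1/\ell$. We construct $\xi$ with mean $a$. By the definition of $\kappa$, one of two alternatives holds.

- *Suppose $\phi(t)\le\kappa$.* Let $\xi$ be the average of $\lceil\kappa\rceil$ independent vectors $\phi(t)\operatorname{sgn}(u_j)e_j$, with $j$ uniform on $I$. Over all $u$, at most $(2n)^{\lceil\kappa\rceil}$ lines arise. For $g\in B_*$, $|\langle g,\xi\rangle|$ is bounded by a sum of independent $[0,1]$ variables of total mean at most $1$. Hence $\mathbf Ee^{|\langle g,\xi\rangle|}\le e^{e-1}$, and the $L_p$ norm of $\langle g,\xi\rangle$ is at most $Cp$.

- *Suppose $\|a\|_2^2=\phi(t)^2/t\le\kappa\sigma^2$.* Let $\xi=\sigma G_{a/\sigma}$. The law of its line is at most $4e^\kappa$ times the uniform law. Every $g\in B_*$ satisfies $g_{(j)}\le1/\phi(j)\le1/(\sigma\sqrt j)$, so $\sigma\|g\|_2\le\sqrt\ell$. Again the $L_p$ norm of $\langle g,\xi\rangle$ is at most $Cp$.

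Let $\nu$ be the average of the uniform law on the finite family of lines and the uniform law on all lines. The vectors $\ell\xi$ show that $\nu$ is a $(p,Cp\ell,C\kappa\ln n)$-sampler.

In case 2, choose Euclidean unit vectors $v,\tilde v$ with $v^\top u\tilde v=1$. Put $\tau=d^{-1/4}$ and $\xi=\tau^2G_{v/\tau}G_{\tilde v/\tau}^\top$, with independent factors. Then $\mathbf E\xi=v\tilde v^\top$. Condition (c) holds with $e^R=16e^{2\sqrt d}$, taking $\nu$ from the outer product of two independent standard Gaussian vectors.

For $g\in B_*$, without the conditioning, $\langle g,\xi\rangle$ is a Gaussian polynomial of degree two. Its second moment is at most $1+2\tau^2+\tau^4d\le4$. Conditioning multiplies moments by at most $4$, so hypercontractivity gives (b) with $D=4p$. ∎

Substituting $\phi(t)=t^{1-1/r}$ for $\ell_r$, and $\phi(t)=\sqrt{\min(t,h)}$ for the elastic net, gives the following values.

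| Regularizer | Price, up to logarithmic factors |
|---|---|
| $\ell_r^n$, $1\le r\le2$ | $n^{(r-1)(2-r)/r}$ |
| $\ell_r^n$, $2\le r\le\infty$ | $n^{1-2/r}$ |
| Elastic net $\max(\lVert\alpha\rVert_2,\lVert\alpha\rVert_1/\sqrt h)$, $1\le h\le n$ | $\min(\sqrt h,\ n/h)$ |
| Trace norm | $\sqrt d$ |

In the first row the exponent vanishes at both ends and is largest at $r=\sqrt2$.

The formula also identifies all symmetric norms of small price. By definition, $\phi(t)\le\kappa\max(1,\sigma\sqrt t)$. The rearrangement estimates in the proof therefore give

$$\ell^{-1/2}\max(\|g\|_\infty,\sigma\|g\|_2)\le\|g\|_*\le\ell\kappa\max(\|g\|_\infty,\sigma\|g\|_2).$$

Taking polars, and using Example 3 for the converse, we obtain the following.

**Corollary 1** *A family of symmetric norms has price polynomial in $\ln(mn)$ if and only if its unit balls are within a factor polynomial in $\ln n$ of the convex hull of an $\ell_1$ ball and an $\ell_2$ ball.*

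This parallels the classification of symmetric sequences in $L_p$, $p>2$, by Johnson, Maurey, Schechtman and Tzafriri [7].

## 7 ERROR BOUNDS

Consider classifiers $\operatorname{sgn}(f-b)$ with a fixed threshold $b$. For a posterior $Q$ on coefficients, write $\hat e(Q)$ and $e(Q)$ for the average training error and the average true error. The PAC-Bayesian theorem [16] states that, with probability at least $1-\delta$ over an independent, identically distributed sample, every $Q$ satisfies

$$\mathrm{kl}(\hat e(Q)\,\|\,e(Q))\le\frac{\mathrm{KL}(Q\|\pi)+\ln((m+1)/\delta)}m,\tag{12}$$

where $\mathrm{kl}$ is the binary relative entropy.

**Theorem 3**

1. *For every norm and every $m$ there is a prior $\pi$ such that, for every distribution, the following holds with probability at least $1-\delta$. If some $\alpha\in B$ separates the sample with margin greater than $\gamma>0$, and $Q$ is $\pi$ conditioned on zero training error, then*
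$$e(Q)\le\frac{(\rho_m+1)(1+H(F,\gamma))+\ln((m+1)/\delta)}m.$$

2. *Take a norm from Theorem 2, the basis functions $f_j(x)=x_j$, and $b=2$. For every prior there is a distribution, separated with margin $1$ by some $\alpha\in B$, all of whose samples satisfy $\mathcal N(F,1/10)\le30$. Yet for $m\ge Cn(\kappa+\ln n)$, with probability at least $1-1/n$, every posterior satisfies*
$$\mathrm{KL}(Q\|\pi)+m\,\hat e(Q)\ge c\kappa-1.$$

**Proof** For part 1, choose $\pi$ with supremum at most $\rho_m+1$ in (1). Every $\beta$ with $\|F(\beta-\alpha)\|_\infty\le\gamma$ has zero training error. Hence $\mathrm{KL}(Q\|\pi)\le K_\pi(F,\gamma)$. Now use (12) and $e\le\mathrm{kl}(0\|e)$.

For part 2, take $u$ and the $g_i$ from (11). Use the uniform distribution on the point $3u$, labelled positive, and the points $\pm g_i/10$, labelled negative. A vector $\alpha\in B$ with $\langle u,\alpha\rangle=1$ has margin $1$. To cover at radius $1/10$, it suffices to discretize the value at $3u$, which lies in $[-3,3]$.

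If $\beta$ classifies all these points correctly, then $\beta/10$ satisfies the premise of (11) and $\langle u,\beta/10\rangle\ge1/15$. So for some choice of $u$, such $\beta$ have prior mass at most $e^{-c\kappa}$.

By the Chernoff bound, with the stated probability every point occurs at least $\kappa$ times in the sample. The variational formula for relative entropy then gives

$$\mathrm{KL}(Q\|\pi)+m\hat e(Q)\ge-\ln\int e^{-m\hat e(\beta)}\,d\pi(\beta)\ge-\ln(e^{-c\kappa}+e^{-\kappa}).\qquad∎$$

Inserting the eigenvalue estimates of [17] into part 1 gives the combination proposed there. In part 2, the error bound of [17] is $O(\ln^2m/m)$ at fixed confidence. The sum $\hat e(Q)+\mathrm{KL}(Q\|\pi)/m$ is of order at least $\kappa/m$ for every posterior, and $\kappa$ can be a power of the dimension.

## 8 DISCUSSION

For weight decay, sparsity regularization and regularization networks, a prior chosen without seeing the data matches the observed covering numbers of every design up to logarithmic factors. Theorem 1 identifies the geometric reason, and Theorem 2 shows how unusual this is. The property fails by a power of the dimension for every $\ell_r$ norm with $r\notin\{1,2\}$, for intermediate elastic nets, and for the trace norm.

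The logarithmic factors have not been optimized, and we make no claim that the bounds are numerically predictive. For general norms the converse uses samples of quasi-polynomial size, although linear size suffices in Theorem 2. The lower bounds concern data-independent priors on the coefficients. Priors learned from data, or supported on functions outside the span of the basis, are not covered by them.
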